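# Classification by distances to the new observation: the four-spike boundary for Gaussian classes with a common covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two high-dimensional classes that differ only in location, and rules that use the data only through the distances from the new observation to the training points. Nearest-neighbor, kernel and average-distance rules are of this type. For Gaussian classes whose noise along the mean difference is negligible, we give a necessary and sufficient condition for some such rule to have vanishing error as the dimension and the sample size grow. The covariance matrix is arbitrary, and enters the condition only through its first four eigenvalues and the sum of squares of the rest. With five or more comparable spikes, no such rule improves on the separation order of the usual distance-based classifier. With at most four dominant spikes, the order can be improved. We also construct a rule without tuning constants. Under a slightly stronger negligibility condition, it attains the Gaussian boundary and, for an arbitrary noise distribution, is consistent whenever any monotone rule of this type is.

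**Key words and phrases:** Adaptive classifier, Distance-based classifier, HDLSS, Non-regular location model, Strongly spiked eigenvalue model.

## 1. Introduction

In gene expression studies and similar applications, the dimension $p$ far exceeds the sample size $n$. The sample covariance matrix of such high-dimension, low-sample-size (HDLSS) data is singular, so classification often relies on Euclidean distances. These distances are in turn often dominated by a few large eigenvalues. We ask how much of the resulting loss can be recovered by making better use of the distances.

Let the two classes $\pi_1,\pi_2$ have training data
$$x_{ij}=\mu_i+\varepsilon_{ij},\qquad i=1,2;\ j=1,\dots,n\quad(n\ge2).$$
A new observation from $\pi_i$ is $x_0=\mu_i+\varepsilon_0$. All the noise vectors are independent copies of one $p$-vector $\varepsilon$. Put $\mu=\mu_1-\mu_2$ and $\Delta=\|\mu\|^2>0$. Whenever eigenvalues are mentioned, $\varepsilon$ has mean zero and covariance matrix $\Sigma$, and we write
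$$\Sigma=\sum_{s=1}^p\lambda_sh_sh_s^T,\qquad \varepsilon=\sum_{s=1}^p\lambda_s^{1/2}z_sh_s,\qquad \Psi_r=\sum_{s\ge r}\lambda_s^2 .$$
Here $\lambda_1\ge\dots\ge\lambda_p\ge0$, the $h_s$ are orthonormal, and the scores $z_s$ have mean zero and unit variance. We set $\lambda_s=0$ for $s>p$. Let $e(i)$ be the probability of misclassifying $x_0\in\pi_i$. Limits are taken as $p,n\to\infty$, and a rule is called *consistent* if $e(1),e(2)\to0$.

Hall et al. (2005) and Chan and Hall (2009) studied centroid and nearest-neighbor rules for HDLSS data. For weakly dependent variables, Hall and Pham (2010) proved optimality properties of the scale-adjusted centroid rule and found nearest-neighbor rules to be suboptimal. Aoshima and Yata (2014) gave sufficient conditions for the consistency of the centroid rule under general covariance matrices. Aoshima and Yata (2018) distinguished the strongly spiked eigenvalue (SSE) model,
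$$\liminf\lambda_1^2/\Psi_1>0,\tag{1.1}$$
from the non-SSE model, $\lambda_1^2/\Psi_1\to0$. Under one dominant spike, Ishii (2017) showed that the centroid rule has a product-normal limit and needs $\Delta$ to exceed the order $\lambda_1n^{-1/2}$. Aoshima and Yata (2019) and Chang et al. (2021) avoided this loss by estimating the leading eigenvectors and removing them.

These results leave open whether the loss is caused by averaging the distances or lies in the distances themselves. We answer this for Gaussian classes with $\mu^T\Sigma\mu/\Delta^2\to0$. Let
$$\tau_r=(\Delta^2+\Psi_r)^{1/2},\qquad J=\frac{\Delta^2}{(\tau_1\tau_2\tau_3\tau_4)^{1/2}}\Big(1+\log\frac{\tau_4}{\tau_5}\Big).\tag{1.2}$$
In Section 3 we show that a consistent rule based on the distances from $x_0$ to the training points exists **if and only if $nJ\to\infty$**. Sufficiency extends to independent non-Gaussian scores with bounded fourth moments. In Section 4 we give one rule that needs no knowledge of the parameters, and compare it with all monotone rules of this type without moment assumptions.

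**Remark 1.1.** Suppose that $k$ eigenvalues are of order $p$, the others are of order one, and $n\ge p^{3/4}$. Then $nJ\to\infty$ means that $n^{1/2}\Delta$ is of larger order than the following quantity (see Corollary 3.1).

| $k$ | 1 | 2 | 3 | 4 | $\ge5$ (fixed) |
|---|---|---|---|---|---|
| order | $p^{5/8}$ | $p^{3/4}$ | $p^{7/8}$ | $p/\sqrt{\log p}$ | $p$ |

For Gaussian classes, the centroid rule needs to exceed the order $p$ for every $k\ge1$.

## 2. Distance-based classifiers

Let $\bar x_i$ and $S_i$ be the sample mean and sample covariance matrix of $\pi_i$, and put $D_{ij}=\|x_0-x_{ij}\|^2$. The classifier of Chan and Hall (2009) and Aoshima and Yata (2014) chooses $\pi_1$ when
$$W(x_0)=\frac1{2n}\sum_{j=1}^n(D_{1j}-D_{2j})-\frac{\mathrm{tr}(S_1)-\mathrm{tr}(S_2)}2<0 .\tag{2.1}$$
Its known consistency conditions are:

**(A-i)** $\mu^T\Sigma\mu/\Delta^2\to0$;

**(A-ii)** $n\Delta^2/\Psi_1\to\infty$.

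**Theorem 2.1** (Aoshima and Yata, 2014). *Under (A-i) and (A-ii), the rule (2.1) is consistent.*

For Gaussian classes with $\Psi_2/\lambda_1^2\to0$ and negligible $\mu^T\Sigma\mu$, the result of Ishii (2017) reads
$$e(i)=P\{U_1U_2\le-(n/2)^{1/2}\Delta/(2\lambda_1)\}+o(1),\tag{2.2}$$
where $U_1,U_2$ are independent standard normal variables.

**Remark 2.1.** For Gaussian classes, (A-ii) is also necessary for the consistency of (2.1). Given the training data, $W(x_0)$ is normal with some mean $\bar W$ and variance $s^2=(\bar x_1-\bar x_2)^T\Sigma(\bar x_1-\bar x_2)$. We have $Es^2=\mu^T\Sigma\mu+2\Psi_1/n$, $|EW(x_0)|=\Delta/2$ and
$$\mathrm{Var}\{W(x_0)\}=\frac{2\Psi_1}n+\frac{\Psi_1}{n(n-1)}+\Big(1+\frac1n\Big)\mu^T\Sigma\mu\le2Es^2 .$$
If $n\Delta^2/\Psi_1$ is bounded along a subsequence, then $E\bar W^2=O(Es^2)$ there. Since $Es^4\le3(Es^2)^2$, the Paley–Zygmund inequality gives $P(s^2\ge Es^2/2)\ge1/12$. Hence $|\bar W|/s$ is bounded with probability at least $1/24$, and the error does not vanish.

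We now define the rules to be compared. A **profile rule** chooses $\pi_1$ with probability $\phi(D_{11},\dots,D_{1n};D_{21},\dots,D_{2n})$, where $\phi$ is any measurable function with values in $[0,1]$. The function $\phi$ may depend on $\mu_1,\mu_2$ and the law of $\varepsilon$. The rule is **monotone** if $\phi$ is nonincreasing in each $D_{1j}$ and nondecreasing in each $D_{2j}$.

**Remark 2.2.** Monotone profile rules include nearest-neighbor votes with any number of neighbors or any nonincreasing nonnegative weights, kernel rules with any nonincreasing radial kernel, and the average-distance rule. The rule (2.1) is the average-distance rule plus a trace correction, which has mean zero in our model. That correction is not a function of the $D_{ij}$, which is why (2.1) was treated separately in Remark 2.1. Rules that estimate eigenvectors are not profile rules.

## 3. Consistency boundary for arbitrary eigenvalues

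Below, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and use the same notation for random variables with these laws.

Given $x_0$, the squared distances to the wrong class behave like those to the correct class shifted by $\Delta$. The following lemma bounds the information in this shift.

**Lemma 3.1.** *Let $y$ be a Gaussian vector with any mean and covariance matrix $\Sigma$. For every $\Delta>0$ and every real $\delta$,*
$$H^2(\|y\|^2,\|y\|^2+\delta)\le C(1+\delta^2/\Delta^2)J .$$

It leads to a lower bound that needs no condition on $\mu$ or $\Sigma$.

**Theorem 3.1.** *Let $\varepsilon$ be Gaussian. For all $p,n,\mu$ and $\Sigma$, every profile rule satisfies*
$$e(1)+e(2)\ge\tfrac16(1-CJ)_+^{4n}.$$

For the converse we use the following assumptions.

**(C-i)** The scores $z_s$ are independent, and $Ez_s^4\le M$ for a constant $M$.

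**(C-ii)** $nJ\to\infty$.

Gaussian classes satisfy (C-i). Put $b=2\sum_{s\ge5}\lambda_s$, and consider the monotone profile rule that chooses $\pi_1$ when
$$\sum_{j=1}^n\arctan\frac{D_{1j}-b}{\tau_5}<\sum_{j=1}^n\arctan\frac{D_{2j}-b}{\tau_5}.\tag{3.1}$$

**Theorem 3.2.** *Under (A-i), (C-i) and (C-ii), the rule (3.1) is consistent. Consequently, for Gaussian classes satisfying (A-i), a consistent profile rule exists as $p,n\to\infty$ if and only if (C-ii) holds.*

**Remark 3.1.** We show in the Appendix that $J$ is nondecreasing in $\Delta$ and that
$$\frac{\Delta^2}{\tau_1^2}\Big(1+\frac12\log\frac{\tau_1}{\tau_5}\Big)\le J\le\frac{\Delta^2}{\tau_5^2}.\tag{3.2}$$
If $\liminf\Psi_5/\Psi_1>0$, then (C-ii) is equivalent to (A-ii). This covers the non-SSE model and every SSE model with five comparable spikes. If $\Psi_5/\Psi_1\to0$, then (C-ii) holds as soon as $\liminf n\Delta^2/\Psi_1>0$. In particular, under (A-i), the rule (3.1) is consistent throughout the range $\Delta\asymp\lambda_1n^{-1/2}$ in which the error (2.2) is nondegenerate.

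**Corollary 3.1.** *Fix $k\ge1$ and put $\psi=\Psi_{k+1}^{1/2}$. Suppose that $\lambda_k\asymp\lambda_1$ and $\psi=o(\lambda_1)$, and that either $\lambda_{k+1}=o(\psi)$ or $\psi=0$. Then (C-ii) is equivalent to $\Delta/\delta_n\to\infty$, where*
$$\delta_n=\begin{cases}\lambda_1n^{-2/k}+\lambda_1^{k/4}\psi^{1-k/4}n^{-1/2},&k\le3,\\[2pt] \lambda_1\{n\log\min(n,\lambda_1/\psi)\}^{-1/2},&k=4,\\[2pt] \lambda_1n^{-1/2},&k\ge5.\end{cases}$$

**Remark 3.2.** The number four has a classical origin. With $k$ Gaussian spikes and $\psi=0$, the density of a squared distance behaves like $t^{k/2-1}$ at the origin. A location family ceases to be regular when its density vanishes only linearly at an endpoint; see Woodroofe (1972) and Smith (1985). Theorems 3.1 and 3.2 require estimates that hold uniformly over all eigenvalue sequences, including those in which the remaining eigenvalues blur the endpoint.

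**Remark 3.3.** In the setting of Corollary 3.1, let the classes be Gaussian, let (A-i) hold, and let $\mu$ be orthogonal to $h_1,\dots,h_k$. After these eigenvectors are projected out, Theorem 2.1 needs only $n^{1/2}\Delta/\psi\to\infty$. For every $k\ge1$ we have $\psi n^{-1/2}=o(\delta_n)$. Thus no choice of kernel, neighbors or weights can replace the removal of the spikes.

## 4. A profile rule without tuning constants

The rule (3.1) involves the unknown $b$ and $\tau_5$. We now let the distances select the kernel. In this section the law of $\varepsilon$ is arbitrary unless stated otherwise.

Let $m=\lfloor n/2\rfloor$, and let $\hat F_i$ be the empirical law of $D_{i1},\dots,D_{im}$. For weights $\nu_j\ge0$ with $\sum_{j\le m}\nu_j\le1$, put $g_\nu(x)=\sum_{j\le m}\nu_j1\{x\le D_{ij}\}$. For $d\ge0$, define
$$\hat\Gamma_i(d)=\max_\nu\Big\{\sum_{j=1}^m\nu_j\hat F_i([D_{ij}-d,D_{ij}])-\mathrm{Var}_{\hat F_i}(g_\nu)\Big\}.\tag{4.1}$$
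This is a concave quadratic program. Its value is a nondecreasing, right-continuous step function of $d$. For $q=1,\dots,m$, take the smallest $d$ with $m\hat\Gamma_i(d)\ge q$, and let $g_{iq}$ be a maximizing function $g_\nu$ at that $d$. Put $g_{iq}=0$ if there is no such $d$. With $i'=3-i$, set
$$T_i=\sum_{q=1}^m\sum_{l=1}^m\frac1{(ql)^2}\prod_{j=m+1}^n\Big\{1+\frac{g_{iq}(D_{ij})-g_{iq}(D_{i'j})}{2l}\Big\},$$
and choose $\pi_1$ when
$$T_1>T_2.\tag{4.2}$$

To describe its performance, let $D$ have the conditional law $F$ of $\|\varepsilon_0-\varepsilon\|^2$ given $\varepsilon_0$. For $\delta>0$ and nonincreasing $g:\mathbb R\to[0,1]$, put
$$a(g,\delta)=E_F\{g(D)-g(D+\delta)\},\qquad V(g)=\mathrm{Var}_F\{g(D)\},\qquad \Gamma(\delta)=\sup_g\{a(g,\delta)-V(g)\}.$$
Thus $\Gamma(\delta)\in[0,1]$ is a function of $\varepsilon_0$. Finally, let
$$R=(2n+1)P(|\mu^T\varepsilon|>\Delta/8).$$

**Lemma 4.1.** *(i) Every monotone profile rule satisfies*
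$$e(1)+e(2)\ge\tfrac12E\big[\{1-288\,\Gamma(\Delta/2)\}_+^{4n}\big]-2R.$$
*(ii) The rule (4.2) satisfies $e(i)\le C\,E\exp\{-cn\Gamma(\Delta/2)\}+R$ for $i=1,2$.*

The two parts combine into an oracle inequality.

**Theorem 4.1.** *Let $e_{\rm mon}$ be the infimum of $e(1)+e(2)$ over all monotone profile rules. There are absolute constants $c,C>0$ such that, for all $p,n,\mu$ and every law of $\varepsilon$, the rule (4.2) satisfies*
$$e(i)\le C\{e_{\rm mon}+R+\exp(-n)\}^c,\qquad i=1,2.$$

We use it under the following counterpart of (A-i).

**(C-iii)** $nP(|\mu^T\varepsilon|>\Delta/8)\to0$.

For Gaussian classes, (C-iii) holds if $(\log n)\mu^T\Sigma\mu/\Delta^2\to0$. Under (C-i), it holds if $n^{1/2}\mu^T\Sigma\mu/\Delta^2\to0$.

**Corollary 4.1.** *Assume (C-iii). The rule (4.2) is consistent in each of the following cases:*

*(a) some monotone profile rule is consistent;*

*(b) (C-i) and (C-ii) hold;*

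*(c) the classes are Gaussian, and either (2.1) or some profile rule is consistent.*

**Remark 4.1.** Choosing a score function from the data goes back to adaptive inference for regular location models (Beran, 1974). Kao et al. (2024) and Compton and Valiant (2025) studied adaptation to non-regular rates in location estimation. The products in $T_i$ are betting scores in the sense of Shafer (2021), and the proof of Lemma 4.1(i) uses a least favorable pair in the spirit of Huber and Strassen (1973). Indexing the kernels by their estimated strength $q$ is what avoids a logarithmic price for adaptation here.

**Remark 4.2.** For unequal sample sizes, the lower bounds hold with $n=\max(n_1,n_2)$ and the upper bounds with $n=\min(n_1,n_2)$, because observations can be discarded. The boundary is therefore the same when $n_1\asymp n_2$. We do not treat classes with different noise laws, and we have not optimized the constants.

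## Appendix

**Proof of Lemma 3.1.** By the triangle inequality, it suffices to consider $|\delta|\le\Delta$. A noncentral $\chi_1^2$ variable is distributed as a central $\chi_1^2$ variable plus an independent $\chi^2_{2N}$ variable, with $N$ Poisson. Adding an independent variable cannot increase $H$. Hence we may replace $\|y\|^2$ by $D=\sum_s\lambda_sz_s^2$ with independent standard normal $z_s$.

Write $\tau=\tau_5$, and put
$$w_s=\min(1,\lambda_s/\tau),\quad\kappa_s=w_s\lambda_s,\quad Q=\sum_s\kappa_sz_s^2,\quad Z=\frac12\sum_sw_s(z_s^2-1).$$
The operator $\mathcal L=\frac12\sum_sw_sz_s\,\partial/\partial z_s$ satisfies $\mathcal LD=Q$ and $0\le\mathcal LQ\le Q$. Gaussian integration by parts gives $E(\mathcal Lf)=E(Zf)$.

Let $\chi(Q)=Q/(Q^2+\Delta^2)$ and $\rho=Q\chi(Q)$, and note that $Q|\chi'(Q)|\le\chi(Q)$. Take $f=\varphi(D)\chi(Q)$, where $\varphi$ is continuously differentiable with compact support. Then
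$$|E\{\rho\varphi'(D)\}|\le E\{|\varphi(D)|(1+|Z|)\chi(Q)\}\le\big[I_*E\{\rho\varphi(D)^2\}\big]^{1/2},\qquad I_*=E\frac{(1+|Z|)^2}{Q^2+\Delta^2}.$$
By Huber (1981, Theorem 4.2), a finite measure $\nu$ satisfying $(\int\varphi'd\nu)^2\le I_*\int\varphi^2d\nu$ for all such $\varphi$ has an absolutely continuous density $f_\nu$ with $\int f_\nu'^2/f_\nu\le I_*$. By the Cauchy–Schwarz inequality, the value of $H^2$ between $\nu$ and its $\delta$-shift is then at most $\delta^2I_*/4$.

Apply this to $\nu(\cdot)=E(\rho1\{D\in\cdot\})$. This measure is bounded above by the law of $D$, so the value of $H^2$ between the two is at most $E(1-\rho)\le\Delta^2I_*$. The triangle inequality gives
$$H^2(D,D+\delta)\le7\Delta^2I_*.\tag{A.1}$$

To bound $I_*$, use $(Q^2+\Delta^2)^{-1}\le2\int_0^\infty ue^{-u(Q+\Delta)}du$. Under the law tilted by $e^{-uQ}$, the $z_s$ are independent $N(0,(1+2u\kappa_s)^{-1})$. Since $\sum_sw_s^2\le5$, the tilted variance of $Z$ is at most $5/2$. Its tilted mean is at most $2+\ell/2$ in absolute value, where $\ell=\sum_{s\ge5}\log(1+2u\kappa_s)$. As $(1+\ell^2)e^{-\ell/2}\le Ce^{-\ell/4}$, we obtain
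$$I_*\le C\int_0^\infty u\prod_{r=1}^4(1+2u\kappa_r)^{-1/2}e^{-u\Delta-\ell/4}\,du.\tag{A.2}$$

For $s\ge5$ we have $\kappa_s=\lambda_s^2/\tau\le\tau$, so that $\Delta+\sum_{s\ge5}\kappa_s\ge\tau$. Put $\kappa=\max(\kappa_5,\tau/10)$. Concavity of the logarithm gives
$$e^{-u\Delta-\ell/4}\le(1+2u\kappa)^{-\tau/(4\kappa)}.\tag{A.3}$$
Also $\tau_r\le\tau+2\lambda_r\le3\max(\tau,\kappa_r)$ for $r\le4$. There are two cases.

- If $\kappa_5\le\tau/10$, the right side of (A.3) is $(1+u\tau/5)^{-5/2}$, and $(1+2u\kappa_r)(1+u\tau/5)\ge c(1+u\tau_r)$ for $r\le4$.
- If $\kappa_5>\tau/10$, the right side of (A.3) is at most $(1+u\tau/5)^{-1/4}$, and $\kappa_r\ge c\tau_r$ for $r\le4$.

In both cases the integrand in (A.2) is at most $Cu(1+u\tau)^{-1/4}\prod_{r\le4}(1+u\tau_r)^{-1/2}$. Therefore
$$I_*\le\frac C{(\tau_1\tau_2\tau_3)^{1/2}}\int_0^\infty\frac{du}{u^{1/2}(1+u\tau_4)^{1/2}(1+u\tau)^{1/4}}\le\frac{C\{6+\log(\tau_4/\tau)\}}{(\tau_1\tau_2\tau_3\tau_4)^{1/2}},$$
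where the integral was split at $1/\tau_4$ and $1/\tau$. Together with (A.1), this proves the lemma. $\square$

**Proof of Theorem 3.1.** Write $\mu=\mu'+\mu''$, where $\mu'$ is the projection of $\mu$ on the eigenvectors with $\lambda_s>\Delta$. Then $\mu'$ has Mahalanobis norm at most one, and $\mu''^T\Sigma\mu''\le\Delta^2$.

We first show that, for any vector $v$ with $|\mu''^Tv|\le3\Delta$,
$$H^2(\|v-\varepsilon\|^2,\|v-\mu''-\varepsilon\|^2)\le CJ.\tag{A.4}$$
Condition on $w=\mu''^T\varepsilon$. The two variables then differ by a constant of absolute value at most $7\Delta+2|w|$. The conditional law of $\varepsilon$ is Gaussian with covariance matrix
$$\tilde\Sigma=\Sigma-\Sigma\mu''\mu''^T\Sigma/(\mu''^T\Sigma\mu''),$$
where $\tilde\Sigma=\Sigma$ if the denominator vanishes. The Frobenius norm of $\Sigma-\tilde\Sigma$ is at most $\Delta$. Now $\Psi_r^{1/2}$ is the Frobenius distance from $\Sigma$ to the matrices of rank at most $r-1$. Hence replacing $\Sigma$ by $\tilde\Sigma$ changes each $\tau_r$ by at most a factor two, and $J$ by at most a constant factor. Lemma 3.1, the joint convexity of $H^2$ and $Ew^2\le\Delta^2$ give (A.4).

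Define $\xi=x_0-\mu_1$ when $x_0\in\pi_1$, and $\xi=x_0-\mu_1+\mu''$ when $x_0\in\pi_2$. The two laws of $\xi$ are $N(0,\Sigma)$ and $N(-\mu',\Sigma)$. Their minimum has total mass at least $2\Phi(-1/2)>0.6$, where $\Phi$ is the standard normal distribution function. By Chebyshev's inequality, this minimum gives mass at least $1/3$ to the set $\{|\mu''^T\xi|\le2\Delta\}$.

Fix $\xi$ in this set, and put $v_1=\xi$ and $v_2=\xi+\mu$. Given $\xi$, the $D_{ij}$ are independent. They are distributed as $\|v_i-\varepsilon\|^2$ if $x_0\in\pi_1$, and as $\|v_i-\mu''-\varepsilon\|^2$ if $x_0\in\pi_2$. By (A.4), the affinity $\int\sqrt{dP\,dQ}$ of the two joint laws is at least $(1-CJ)_+^{2n}$. The two error probabilities of any test sum to at least half the squared affinity. Integrating over $\xi$ completes the proof. $\square$

**Proof of Theorem 3.2.** By symmetry, let $x_0\in\pi_1$. Write $E_0$ and $P_0$ for conditioning on $\varepsilon_0$. Let $\zeta_s$ be the scores of $\varepsilon_0$, and put $\tau=\tau_5$ and
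$$u_s=\zeta_s-z_s,\quad A=\sum_{s\le4}\lambda_su_s^2,\quad B=\sum_{s\ge5}\lambda_su_s^2,\quad D=A+B,\quad I=E_0(\tau+A)^{-2}.$$
Given $\varepsilon_0$, the variables $A$ and $B$ are independent. Moreover, $D_{1j}$ is distributed as $D$, and $D_{2j}$ as $D+\Delta+\eta$ with $\eta=2\mu^T(\varepsilon_0-\varepsilon)$. Write $\eta=\eta_A+\eta_B$ for the contributions of $s\le4$ and $s\ge5$.

Fix $L\ge1$. In this proof, $c$ and $C$ may depend on $L$ and $M$.

*Step 1: a set of typical $\varepsilon_0$.* By Markov's inequality and (C-i), the following bounds hold outside an event of probability $O(1/L)$, where the implied constant depends only on $M$:
$$|E_0B-b|\le L\tau,\quad\sum_{s\ge5}\lambda_s^2E_0u_s^4\le L^2\tau^2,\quad\sum_{s\le4}E_0u_s^2\le L,\quad E_0\eta_B^4\le L(\mu^T\Sigma\mu)^2.\tag{A.5}$$

For $t\in[\tau,\tau_4]$, partition $[-L,L]^4$ into at most $N_t=(5L)^4(\tau_1\tau_2\tau_3\tau_4)^{1/2}/t^2$ boxes whose $r$th sides have length at most $(t/\tau_r)^{1/2}/2$. If $(z_s)_{s\le4}$ and $(\zeta_s)_{s\le4}$ lie in the same box, then $A\le t$. These two vectors have the same law. The boxes of probability less than $1/(LN_t)$ have total probability at most $1/L$, and the outside of the cube has probability at most $4/L^2$. Hence
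$$P_0(A\le t)\ge1/(LN_t)$$
with probability at least $1-5/L$.

Apply this to the points $t_l=2^l\tau\le\tau_4$, $l\ge0$. By Markov's inequality, it holds for at least half of them with probability at least $1-10/L$. In that case
$$I=\int_0^\infty\frac{2P_0(A\le t)}{(\tau+t)^3}dt\ge c\sum_l\frac{P_0(A\le t_l)}{t_l^2}\ge\frac{cJ}{\Delta^2}.\tag{A.6}$$
From now on, fix $\varepsilon_0$ satisfying (A.5) and (A.6).

*Step 2: second moments.* Put
$$g(x)=\frac12-\frac1\pi\arctan\frac{x-b}\tau,\qquad G(x)=\frac\tau{\tau+(x-b)_+}.$$
Then $0\le g\le G\le1$ and $|g'|\le G^2/\tau$. For independent nonnegative $X_s$, Maurer (2003) proved that
$$P\Big\{\sum(X_s-EX_s)\le-t\Big\}\le\exp\Big\{-t^2\Big/\Big(2\sum EX_s^2\Big)\Big\},\qquad t>0 .$$
With (A.5), this gives $P_0(B-b\le-t/2)\le C\tau^4/(\tau+t)^4$ for $t\ge0$. Splitting according to whether $B-b\le-A/2$, we obtain
$$E_0\{G(D)^4\mid u_1,\dots,u_4\}\le C\tau^4/(\tau+A)^4.\tag{A.7}$$
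It follows that
$$E_0G(D)^2\le C\tau^2I,\qquad E_0\{\eta^2G(D)^2\}\le C(\mu^T\Sigma\mu)\tau^2I.\tag{A.8}$$
In the second bound, the part $\eta_B$ is handled by the Cauchy–Schwarz inequality given $u_1,\dots,u_4$, together with (A.5) and (A.7). For the other part, use $\eta_A^2\le4(\mu^T\Sigma\mu)\sum_{s\le4}u_s^2$ and $E_0\{u_s^2(\tau+A)^{-2}\}\le I\,E_0u_s^2$. The last inequality holds because the $u_s$ are independent and $(\tau+A)^{-2}$ is nonincreasing in $u_s^2$.

We have $G(x+\eta)\le G(x)(1+|\eta|/\tau)$, and eventually $\mu^T\Sigma\mu\le\Delta^2\le\tau^2$. So (A.8) shows that $g(D)$ and $g(D+\Delta+\eta)$ both have second moment at most $C\tau^2I$.

*Step 3: the mean difference.* By (A.5), $P_0(|B-b|\le3L\tau)\ge3/4$. On this event, $-g'\ge c\tau/(\tau+A)^2$ throughout $[D,D+\Delta]$. Hence
$$E_0\{g(D)-g(D+\Delta)\}\ge c\Delta\tau I.\tag{A.9}$$
Next, for all real $x$ and $\eta$,
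$$|g(x+\eta)-g(x)|\le4G(x)^2(|\eta|/\tau+\eta^2/\tau^2).$$
When $|\eta|\le\tau/\{2G(x)\}$, this follows from the bound on $g'$. Otherwise the right side exceeds one. Taking $x=D+\Delta$, and using (A.8) and (A-i), we get
$$E_0|g(D+\Delta+\eta)-g(D+\Delta)|\le C\{(\mu^T\Sigma\mu)^{1/2}\tau+\mu^T\Sigma\mu\}I=o(\Delta\tau I),$$
uniformly over the $\varepsilon_0$ considered.

Thus, eventually, $n^{-1}\sum_j\{g(D_{1j})-g(D_{2j})\}$ has conditional mean at least $c\Delta\tau I$ and conditional variance at most $C\tau^2I/n$. By Chebyshev's inequality and (A.6), the conditional error of (3.1) is at most $C/(n\Delta^2I)\le C/(nJ)\to0$. So $\limsup e(1)=O(1/L)$, and $L$ is arbitrary.

For necessity, suppose that $nJ$ is bounded along a subsequence. Then $J\to0$ there, and Theorem 3.1 bounds $e(1)+e(2)$ away from zero. $\square$

**Proofs of Remark 3.1 and Corollary 3.1.** Put $x=\Delta^2/\tau_4^2$ and $y=\Delta^2/\tau_5^2$, so that $x\le y\le1$. Differentiation gives
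$$d\log J/d\log\Delta\ge2-2x-(y-x)\ge0 .$$
The lower bound in (3.2) follows from $\tau_2,\tau_3\le\tau_1$ and $(\tau_1/\tau_4)^{1/2}\ge1+\frac12\log(\tau_1/\tau_4)$. The upper bound follows from $\tau_r\ge\tau_4$ for $r\le4$, and from $1+\log t\le t^2$ for $t\ge1$. If $\Psi_5/\Psi_1\to0$ and $\Delta^2=t\Psi_1/n$ with $t>0$ fixed, then $\tau_1/\tau_5\to\infty$, and so $nJ\to\infty$. These facts give Remark 3.1 and the case $k\ge5$.

For $k\le3$, we have $\tau_r\asymp\Delta+\lambda_1$ for $r\le k$, and $\tau_r\asymp\Delta+\psi$ for $k<r\le5$. Therefore
$$J^{-1}\asymp1+(\lambda_1/\Delta)^{k/2}+\lambda_1^{k/2}\psi^{2-k/2}/\Delta^2,$$
which gives the claim.

For $k=4$, take $\Delta=t\delta_n$ with $t>0$ fixed. Eventually $\tau_r\asymp\lambda_1$ for $r\le4$, and $\log(\tau_4/\tau_5)\asymp\log\min(n,\lambda_1/\psi)$, with constants independent of $t$. Hence $nJ\asymp t^2$, and the monotonicity of $J$ completes the proof. $\square$

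**Proof of Lemma 4.1(i).** Put $\delta=\Delta/2$ and $\tilde D_{ij}=\|\varepsilon_0-\varepsilon_{ij}\|^2$. Given $\varepsilon_0$, the $\tilde D_{ij}$ are i.i.d. with law $F$. Outside an event of probability at most $R$, all $2n+1$ noise vectors satisfy $|\mu^T\varepsilon|\le\Delta/8$. In that case, for $x_0\in\pi_i$ and all $j$,
$$D_{ij}=\tilde D_{ij},\qquad\tilde D_{i'j}+\delta\le D_{i'j}\le\tilde D_{i'j}+3\delta.\tag{A.10}$$
For a monotone rule, replacing $D_{i'j}$ by $\tilde D_{i'j}+3\delta$ therefore increases each error by at most $R$. We make this replacement and condition on $\varepsilon_0$.

Let $P=F$, let $Q$ be its $3\delta$-shift, and put $\bar P=(P+Q)/2$ and $f=dP/d\bar P-1\in[-1,1]$. Let $\bar f$ be the $L^2(\bar P)$ projection of $f$ on the closed convex cone of nonincreasing functions. Truncation shows that $|\bar f|\le1$. The projection satisfies $\int(f-\bar f)g\,d\bar P\le0$ for every $g$ in the cone, with equality for constants and for $g=\bar f$.

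Consequently $P^*=(1+\bar f)\bar P$ and $Q^*=(1-\bar f)\bar P$ are probability measures. The first is stochastically smaller than $P$, and the second is stochastically larger than $Q$. Replacing $(P,Q)$ by $(P^*,Q^*)$ cannot increase either error of a monotone rule.

Put $\beta=\int\bar f^2d\bar P$. The affinity of $P^*$ and $Q^*$ is $\int(1-\bar f^2)^{1/2}d\bar P\ge1-\beta$. So the two conditional errors sum to at least $\frac12(1-\beta)^{4n}$. For $g=(1+\bar f)/2$, we have $a(g,3\delta)=\int\bar ff\,d\bar P=\beta$ and $V(g)\le\frac14\int\bar f^2dP\le\beta/2$. Hence $\beta\le2\Gamma(3\delta)$.

It remains to show that
$$\Gamma(3\delta)\le144\,\Gamma(\delta).\tag{A.11}$$
Suppose that $a=a(g,3\delta)>V(g)$. One of the functions $g_l=g(\cdot+l\delta)$, $l=0,1,2$, has $a(g_l,\delta)\ge a/3$. It also satisfies
$$V(g_l)\le2V(g)+2E_F(g-g_l)^2\le4a .$$
Using $g_l/24$ in the definition of $\Gamma(\delta)$ gives $\Gamma(\delta)\ge a/144$, which proves (A.11). $\square$

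**Proof of Lemma 4.1(ii).** By symmetry, let $x_0\in\pi_1$, and condition on $\varepsilon_0$. Put $\delta=\Delta/2$ and $\hat F=\hat F_1$. Let $\hat a$ and $\hat V$ be defined as $a$ and $V$, with $\hat F$ in place of $F$. We use the same symbol for a law and its distribution function.

Let $\mathcal G$ consist of the functions $g(x)=\nu([x,\infty))$, where $\nu$ is a measure of mass at most one. Up to an additive constant, each nonincreasing $g:\mathbb R\to[0,1]$ is a pointwise limit of members of $\mathcal G$. Hence the supremum defining $\Gamma$ may be taken over $\mathcal G$. For $g\in\mathcal G$,
$$a(g,\delta)=\int F((t-\delta,t])\,d\nu(t),\qquad V(g)=\iint F(s\wedge t)\{1-F(s\vee t)\}\,d\nu(s)\,d\nu(t).\tag{A.12}$$

*Step 1: a uniform comparison.* There is a variable $K\ge0$ with $P(K>x)\le Ce^{-cx}$ such that, for all $-\infty\le s<t\le\infty$,
$$m|(\hat F-F)((s,t])|\le\tfrac m2F((s,t])+[m\min\{F(s),1-F(t)\}]^{1/4}+K.\tag{A.13}$$
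By the quantile transformation, it suffices to prove this for the uniform law. Consider a grid interval $(i/m,(i+l)/m]$, and put $j=\min(i,m-i-l)$. By Bernstein's inequality, its count differs from $l$ by more than $l/2+j^{1/4}+x$ with probability at most $2\exp\{-c(l+j^{1/4}+x)\}$. Each pair $(j,l)$ corresponds to at most two intervals, so these probabilities sum to at most $Ce^{-cx}$. Enclosing a general interval between two grid intervals, the inner one possibly empty, adds only a constant to $K$. This proves (A.13).

Let $F_*=\min(F,1-F)$. Restrict the double integral in (A.12) to pairs of points both in $\{w<F\le1/2\}$ or both in $\{1/2<F<1-w\}$. This gives $\nu(F_*>w)^2\le4V/w$ for $w>0$, and so
$$\int(mF_*)^{1/4}d\nu\le\int_0^\infty\min\{1,2(mV)^{1/2}y^{-2}\}\,dy\le3(mV)^{1/4}.$$
For half-lines, the fourth-root term in (A.13) vanishes. Thus $F\le2\hat F+2K/m$. The same bound holds for the upper tails, and with $F$ and $\hat F$ exchanged. Inserting these estimates in (A.12), we obtain, simultaneously for all $g\in\mathcal G$,
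$$m|\hat a-a|\le\tfrac12ma+3(mV)^{1/4}+K,\qquad mV\le4m\hat V+6K,\qquad m\hat V\le4mV+6K.\tag{A.14}$$
Here and below, $a$ and $\hat a$ are evaluated at $\delta$.

*Step 2: one of the selected kernels is informative.* Put $N=m\Gamma(\delta)\le m$. We may assume that $N$ exceeds a large absolute constant, since otherwise the bound $Ce^{-cN}$ is trivial. Outside an event of probability at most $Ce^{-cN}$, we have $K\le10^{-5}N$. We work on this event.

Choose $g\in\mathcal G$ with $m(a-V)\ge N/2$. By (A.14), $\hat a\ge a/4$ and $\hat V\le5a$. Hence the function $g/40$ has $m(\hat a-\hat V)\ge N/640$.

Move the mass of its measure at each $t$ down to the largest of $D_{11},\dots,D_{1m}$ not exceeding $t$, and discard the mass if there is no such point. This leaves $\hat V$ unchanged and does not decrease $\hat a$. For some $d<\delta$, the intervals $(D_{1j}-\delta,D_{1j}]$ and $[D_{1j}-d,D_{1j}]$ have the same $\hat F$-mass for all $j\le m$. Therefore
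$$m\hat\Gamma_1(d)\ge q:=\lfloor N/640\rfloor .$$

It follows that $g_{1q}$ is selected at a value of $d$ smaller than $\delta$, and so
$$\alpha:=m\hat a(g_{1q},\delta)\ge q+m\hat V(g_{1q}).$$
Applying (A.14) to $g_{1q}$ gives first $mV\le5\alpha$ and then $ma\ge\alpha/2$. Thus $g_{1q}$ satisfies
$$ma\ge q/2,\qquad V\le10a.\tag{A.15}$$

*Step 3: comparison of $T_1$ and $T_2$.* Condition also on the first $m$ observations of both classes. For $j>m$, put
$$Y_j=\{g_{1q}(\tilde D_{1j})-g_{1q}(\tilde D_{2j}+\delta)\}/168 .$$
These variables are independent. They satisfy $EY_j=a/168$ and $EY_j^2\le(4V+2a)/168^2\le42a/168^2$. Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, (A.15) gives
$$E\prod_{j>m}(1+Y_j)^{-1}\le\exp(-ma/336)\le\exp(-q/672).$$

When (A.10) holds, the term with $l=84$ shows that
$$T_1\ge\tilde T_1:=(84q)^{-2}\prod_{j>m}(1+Y_j).$$
Also $T_2\le\tilde T_2$, where $\tilde T_2$ is obtained from $T_2$ by replacing $D_{ij}$ with $\tilde D_{ij}$ for $j>m$. Each product in $\tilde T_2$ has mean one, so $E\tilde T_2<3$. Markov's inequality at the level $x=\exp(q/1344)$ yields
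$$P(\tilde T_1\le x)+P(\tilde T_2\ge x)\le\{(84q)^2+3\}\exp(-q/1344)\le Ce^{-cN}.$$
Finally, integrate over the conditioning variables, add the probability at most $R$ that (A.10) fails, and use $m\ge n/3$. $\square$

**Proof of Theorem 4.1.** Write $\Gamma=\Gamma(\Delta/2)$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, Lemma 4.1(i) gives
$$E[\exp(-2304n\Gamma)1\{\Gamma\le1/576\}]\le2e_{\rm mon}+4R .$$
We may take $c\le1$ in Lemma 4.1(ii). Jensen's inequality then gives
$$E\exp(-cn\Gamma)\le(2e_{\rm mon}+4R)^{c/2304}+\exp(-cn/576),$$
and the theorem follows after adjusting the constants. $\square$

**Proof of Corollary 4.1.** Part (a) follows from Theorem 4.1.

For (b), note that (A.6), (A.8) and (A.9) were proved without (A-i). Outside an event of probability $O(1/L)$, the function $g$ used there satisfies $a(g,\Delta)\ge c\Delta\tau_5I$ and $V(g)\le C\tau_5^2I$, with constants depending on $L$ and $M$. Multiplying $g$ by a sufficiently small constant times $\Delta/\tau_5$ gives $\Gamma(\Delta)\ge c\Delta^2I\ge cJ$. By (A.11) and the monotonicity of $\Gamma$, we have $\Gamma(\Delta/2)\ge\Gamma(\Delta)/144$. Hence $n\Gamma(\Delta/2)\to\infty$ in probability, and Lemma 4.1(ii) applies.

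For (c), the consistency of a profile rule implies (C-ii) by Theorem 3.1. The consistency of (2.1) implies (C-ii) by Remark 2.1 and (3.2). Now apply (b). $\square$
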